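\documentclass[fontsize=10pt,abstract=on]{scrartcl}
\usepackage{mathptmx,amsthm,amssymb,amsmath,enumerate}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\divg}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sJ}{\mathsf{J}}

\begin{document}
\title{The Critical Regularity of Controls for the Two-Dimensional Vlasov-Maxwell System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planar collisionless plasma, described by the relativistic Vlasov-Maxwell system with a fixed neutralizing background, can be steered by an external current. We ask how regular this current must be in order to determine the state. For compactly supported currents of class $H^2$ in time and $W^{\sigma,\gamma}$ in space, the threshold is $\sigma=1+2/\gamma$. Above it, all smooth, compactly supported data have exactly one solution. On the other hand, we construct such data and one current, smooth in time with values in every space below the threshold, for which there is a continuum of solutions. All of them have bounded, compactly supported densities which are transported by a measure-preserving flow, and all are limits of classical solutions. Hence the control-to-state operator has no continuous extension to these spaces, and in particular none to $L^2$. The current in the example overlaps the plasma and is not divergence free. The borderline exponent is not decided.
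\end{abstract}

\section{Introduction}
\subsection{The system}
Consider charged particles that move in a plane and feel each other only by means of their common electromagnetic field. They are described by a density $f(t,x,p)\geq0$, where $x,p\in\R^2$, an electric field $E(t,x)\in\R^2$, and a scalar magnetic field $B(t,x)$. If an external current $U(t,x)\in\R^2$ is applied during a time interval $[0,T]$, the equations are
\begin{align}\tag{CVM}\label{CVM}\left.\begin{aligned}
\partial_tf+\widehat p\cdot\partial_xf+(E-\widehat p^\bot B)\cdot\partial_pf&=0,\\
\partial_tE_1-\partial_{x_2}B&=-j_{f,1}-U_1,\\
\partial_tE_2+\partial_{x_1}B&=-j_{f,2}-U_2,\\
\partial_tB+\partial_{x_1}E_2-\partial_{x_2}E_1&=0,\\
(f,E,B)(0)&=(\mathring f,\mathring E,\mathring B).
\end{aligned}\right\}\end{align}
Here $\widehat p=p/\sqrt{1+|p|^2}$, $a^\bot=(-a_2,a_1)$, $\rho_f=4\pi\int f\,dp$, and $j_f=4\pi\int\widehat pf\,dp$. Gauss's law follows in the form
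\[
\divg E=\rho_f+\rho_b-\int_0^t\divg U\,d\tau ,
\]
where $\rho_b=\divg\mathring E-\rho_{\mathring f}$ is a fixed neutralizing background. Throughout, the data are smooth and compactly supported, $\mathring f\geq0$, and controls vanish for $|x|\geq L$, where $L>0$ is given.

Building on the work of Glassey and Schaeffer \cite{GS}, Weber \cite{W} constructed the control-to-state operator $U\mapsto(f,E,B)$ on $W^{2,1}(0,T;C_b^4)$ and solved optimal control problems in $H^2(0,T;W^{5,\gamma})$, $\gamma>2$. He points out that such a norm is far stronger than the costs one would like to use, but that his analysis does not allow it to be simply weakened.

Our goal is to find out how many of the five space derivatives are needed. The answer is $1+2/\gamma$, for every $1\leq\gamma\leq\infty$. For $\sigma>1+2/\gamma$, each control in $H^2(0,T;W^{\sigma,\gamma})$ has a unique state (Theorem \ref{pos}). This follows quickly from the estimates in \cite{W}. The main result is Theorem \ref{neg}: there are data as above and a single control, belonging to $C^\infty([0,T];W^{\sigma,\gamma})$ whenever $\sigma<1+2/\gamma$, with a continuum of states. This control is H\"older continuous of every order below one and lies in $H^\sigma$ for every $\sigma<2$. The fields of all these states are in $H^1$, so that the linear Vlasov equation is well posed for each of them. Uniqueness is lost solely through the coupling.

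The plasma in the example consists of infinitely many tiny clouds. During $[2^{-n},2^{1-n}]$, the control stretches and stacks the $n$-th cloud into very thin filaments, waits, and then undoes the filamentation. Without a further force, the cloud would return to its original state. But if the $(n+1)$-th cloud has been set in motion, its dipole field shifts the filaments by a fraction of their width, and the $n$-th cloud comes back with a mean momentum. In this way a number $\theta$ is passed from cloud to cloud. There is no first cloud, so neither the data nor the control determine $\theta$.

We proceed as follows. Section \ref{fields} contains estimates on the fields. In Section \ref{steer} we realize the baker's map and its inverse by electrostatic forces. Section \ref{casc} treats finite chains of clouds, and both theorems are proved in Section \ref{cts}.

Non-uniqueness caused by a force was shown by Vishik \cite{V} for the Euler equations. Iacobelli \cite{I} obtained it for the one-dimensional Vlasov-Poisson system, with a source term in the kinetic equation and densities that are unbounded as $t\to0$. The closest work is that of Huang, Wu, and Xiong \cite{HWX}, who prove non-uniqueness for the unforced three-dimensional Vlasov-Poisson system. The architecture of our chain already appears there: packets amplify a small force and hand it on by a dipole field, the transfer errors are summable, and one takes a limit of finite chains. Their datum lies in $L^1\cap L^\infty$ and has unbounded support, and their solutions necessarily leave Loeper's class of bounded charge densities \cite{Lo}. Here a control is available, but the datum must be smooth and the charge densities stay bounded. So the filaments have to be created, and later matched, by the relativistic dynamics itself, with an error smaller than every power of the size of the cloud. This is the main new step.

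Several other ideas are borrowed. Detecting a perturbation by running an unstable evolution forwards and backwards is the Loschmidt echo \cite{P}. Rescaled mixing patches were used in \cite{ACM} to show loss of regularity for Sobolev vector fields. Removing errors order by order with polynomial potentials is modeled on aberration correction in particle optics; see \cite{DF} for the underlying expansion. For qualitative approximation of Hamiltonian maps by shears or potentials we refer to \cite{BT,KPS}, and for optimal control without a control-to-state operator to \cite{W2}.

\subsection{Notation and the notion of solution}
We write $B_r(x)$ for open balls, $B_r=B_r(0)$, $e_1=(1,0)$, and $k(x)=x/(2\pi|x|^2)$ for the Coulomb kernel. The $W^{\sigma,\gamma}$ are Sobolev-Slobodeckij spaces. The relation $a\asymp b$ means $C^{-1}b\leq a\leq Cb$.

By a \emph{solution} of \eqref{CVM} we mean a distributional solution with bounded support such that $f\in L^\infty$ and $E,B\in L^\infty\cap H^1(]0,T[\times\R^2)$. By the theory of DiPerna and Lions \cite{DL}, $f$ is then the only bounded solution of the linear Vlasov equation with these fields. It is renormalized and transported by a measure-preserving flow.

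For a smooth control there is a unique classical solution, which is of class $C^2$ and has bounded support \cite[Thms.~12, 13]{W}. The background is suppressed in the notation of \cite{W}. Its field $k*\rho_b$ is static and bounded with all derivatives, and we count it as part of the external field.

\subsection{Maxwell equations}
Let $\F[j]=(E,B)$ be the solution of the three Maxwell equations in \eqref{CVM} with total current $j$ and zero data. Their symbol is skew-Hermitian with eigenvalues $0,\pm i|\xi|$. Hence $\F=\F_0+\F_1$, where
\begin{align}\label{four}
\F_0[j](t)=\Big(-\int_0^tk*\divg j\,d\tau,\,0\Big),\qquad
\big|\widetilde{\F_1[j]}(t,\xi)\big|\leq\sum_\pm\Big|\int_0^te^{\pm i\tau|\xi|}\,\widetilde j(\tau,\xi)\,d\tau\Big|,
\end{align}
and the tilde is the Fourier transform in $x$. If $\phi(0)=0$, then $\F[\partial_t\partial_x\phi]=(-\partial_x\phi,0)$. So any electrostatic potential $\phi$ that vanishes initially can be produced by a current.

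\section{Estimates on the fields}\label{fields}
In this section, $h$ is a $C^1$-solution with bounded support of
\[
\partial_th+\widehat p\cdot\partial_xh+K\cdot\partial_ph=0,\qquad K\in C^1,\quad\divg_pK=0,
\]
which vanishes for $|p|\geq1$. We compare it with $h^0(t,x,p)=h(0,x-t\widehat p,p)$.

\subsection{Comparison with the Coulomb field}
We subtract the Glassey-Schaeffer representations \cite{GS}, \cite[Lem.~5]{W} belonging to $h$ and $h^0$. The data terms cancel, and with $\xi=(y-x)/(t-\tau)$ there remains
\begin{align}\label{rep}
\F[j_h-j_{h^0}](t,x)=\int_0^t\!\int_{|y-x|<t-\tau}\!\int
\frac{k_S(\xi,p)Kh+(t-\tau)^{-1}k_T(\xi,p)(h-h^0)}{\sqrt{(t-\tau)^2-|y-x|^2}}\,dp\,dy\,d\tau .
\end{align}
For $|\xi|,|p|\leq1$, the matrix $k_S$ is bounded and
\[
k_T(\xi,p)=\frac{-2(1-|\widehat p|^2)}{(1+\widehat p\cdot\xi)^2}\big(\xi+\widehat p,\ \xi\cdot\widehat p^\bot\big)=(-2\xi,0)+O(|p|).
\]
Integration in $y$ gives
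\begin{align}\label{crude}
\|\F[j_h-j_{h^0}](t)\|_\infty\leq C(T)\int_0^t\big(\|Kh(\tau)\|_\infty+\|(h-h^0)(\tau)\|_\infty\big)\,d\tau .
\end{align}

\begin{lemma}\label{coul}
Let $t,r\leq1$. Suppose that on $[0,t]$ both $h$ and $h^0$ are supported in $\{|x|,|p|\leq r\}$, and that $|h|\leq a$ and $|K|\leq r$. Then
\[
\big\|\F[j_h-j_{h^0}](t)-\big(k*(\rho_h-\rho_{h^0})(t),0\big)\big\|_\infty\leq Car^4 .
\]
\end{lemma}
\begin{proof}
Extend $\rho=\rho_h-\rho_{h^0}$ and $j=j_h-j_{h^0}$ by zero to negative times. Then $\partial_t\rho+\divg j=0$ and $|j|\leq Car^3$. We have
\[
\int_{|y|\leq r}\int_{|x-y|}^\infty\frac{ds\,dy}{s\sqrt{s^2-|x-y|^2}}=\frac\pi2\int_{|y|\leq r}\frac{dy}{|x-y|}\leq Cr .
\]
Since $t\leq1$, the term with $k_S$ and the $O(|p|)$-part of $k_T$ therefore contribute $O(ar^4)$ to \eqref{rep}. After the substitution $t-\tau=\lambda|x-y|$, the rest is the electric field
\[
\int_1^\infty\int k(x-y)\,\rho(t-\lambda|x-y|,y)\,dy\,\frac{d\lambda}{\lambda^2\sqrt{\lambda^2-1}} .
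\]
The measure in $\lambda$ has mass one and a finite first moment. For $J(y)=\int_0^{\lambda|x-y|}j(t-\tau,y)\,d\tau$, the continuity equation yields
\[
\rho(t-\lambda|x-y|,y)-\rho(t,y)=\divg J(y)-\lambda\frac{y-x}{|y-x|}\cdot j(t-\lambda|x-y|,y).
\]
Multiply by $k(x-y)$ and integrate by parts. Because $|J(y)|\leq\lambda|x-y|\|j\|_\infty$, the result is bounded by $C\lambda\|j\|_\infty\int_{|y|\leq r}|x-y|^{-1}dy\leq C\lambda ar^4$.
\end{proof}

\subsection{First derivatives of the fields}
Part i) of the next lemma is a form of the non-resonant smoothing of Bouchut, Golse, and Pallard \cite{BGP}.

\begin{lemma}\label{der}
\begin{enumerate}[i)]
\item The norm of $\F[j_h]$ in $H^1(]0,T[\times\R^2)$ is bounded in terms of $T$ and the norms of $h$ and $Kh$ in $L^\infty(0,T;L^2)$.
\item For $0<\alpha<1$ and every control, $\|\F[U]\|_{W^{1,\infty}}\leq C(T,L,\alpha)\|U\|_{W^{1,1}(0,T;C_b^{1,\alpha})}$.
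\end{enumerate}
\end{lemma}
\begin{proof}
In both cases the time derivatives can be read off from the Maxwell equations.

i) The $L^2$-bound is the energy estimate. The gradient of $\F_0[j_h]=(k*(\rho_h(t)-\rho_h(0)),0)$ is bounded in $L^2$. For $\F_1$ we use
\[
\partial_\tau\big(e^{\pm i\tau|\xi|}\widetilde h\big)=e^{\pm i\tau|\xi|}\big(i(\pm|\xi|-\widehat p\cdot\xi)\widetilde h-\divg_p\widetilde{Kh}\big).
\]
We multiply by $\widehat p/(\pm|\xi|-\widehat p\cdot\xi)$, which is $O(|\xi|^{-1})$ for $|p|\leq1$, as is its $p$-gradient. Integration in $\tau$ and $p$ and \eqref{four} give
\[
|\xi|\,\big|\widetilde{\F_1[j_h]}(t)\big|\leq C\int_{|p|\leq1}\Big(|\widetilde h(t)|+|\widetilde h(0)|+\int_0^t|\widetilde{Kh}|\,d\tau\Big)dp,
\]
and Plancherel's theorem concludes the proof.

ii) Schauder's estimate bounds $\F_0[U](t)$ in $C_b^{1,\alpha}$. By the support condition, $U\in W^{1,1}(0,T;H^{1+\alpha/2})$. An integration by parts in $\tau$ in \eqref{four} then bounds $\F_1[U](t)$ in $H^{2+\alpha/2}\hookrightarrow C_b^1$.
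\end{proof}

\section{Steering the characteristics}\label{steer}
After rescaling, a slow particle $z=(y,w)\in\R^2\times\R^2$ obeys
\begin{align}\label{ode}
y'=v_\eta(w):=\frac{w}{\sqrt{1+\eta^2|w|^2}},\qquad w'=-\partial_yV(s,y)+g(s).
\end{align}
Here $\eta$ is small, $V$ is at our disposal, and $g$ is a small continuous perturbation. Let
\[
Q=\,]-1,1[^4,\qquad Q^\pm=\{z\in Q\mid\pm y_1>0\},\qquad Q_\delta=\{z\in(1-\delta)Q\mid|y_1|>\delta\}.
\]
The following maps leave $(y_2,w_2)$ fixed:
\[
\sB(y_1,w_1)=\Big(2y_1\mp1,\frac{w_1\pm1}2\Big)\ \text{ on }Q^\pm,\qquad\sJ(y_1,w_1)=(w_1,-y_1),\qquad\sC=\sJ\sB .
\]
Thus $\sB$ is the baker's map, and $\sC$ maps each of $Q^+$ and $Q^-$ affinely onto itself. We want to realize the maps in $\mathcal A=\{\id,\sJ,\sJ^{-1},\sC,\sC^{-1}\}$ as time-one maps of \eqref{ode}.

\subsection{Quadratic potentials}
\begin{lemma}\label{quad}
Let $A$ be an affine map that fixes $(y_2,w_2)$ and acts on $(y_1,w_1)$ with determinant one. There are $h_0,h_1,h_2\in C_c^\infty(]\frac13,\frac23[)$, equal to $0,1,2$ respectively on $I=[0.45,0.55]$, such that $A$ is the time-one map of
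\[
y'=w,\qquad w'=-\partial_yW_0,\qquad W_0=h_0y_1+\tfrac12h_1y_1^2+\tfrac12h_2y_2^2 .
\]
For $A=\id$ one can also arrange that the solution of $u''+h_1u=0$, $u(0)=1$, $u'(0)=0$ satisfies $\kappa:=\int_0^1u\,ds>0$.
\end{lemma}
\begin{proof}
We use the classical amplitude-phase form. The smooth complex curves with $\operatorname{Im}(\bar\zeta\zeta')=1$ are exactly those of the form $\zeta=(\Theta')^{-1/2}e^{i\Theta}$ with $\Theta'>0$. For such a curve, $-\zeta''/\zeta$ is real.

To obtain $h_l$, $l=1,2$, prescribe $\zeta=1+is$ on $[0,0.4]$ and $\zeta=l^{-1/4}e^{i\sqrt ls}$ on $I$. On $[0.6,1]$, prescribe the affine function for which the real and imaginary parts of $(\zeta,\zeta')(1)$ are the columns of the desired matrix. This fixes $\Theta$ on three intervals up to multiples of $2\pi$. For suitable multiples, the pieces can be joined smoothly with $\Theta'>0$. Put $h_l=-\zeta''/\zeta$.

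Since $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ are linearly independent on $]0.35,0.4[$, variation of constants shows that any translation can be produced by some $h_0$ supported there.

Finally, $u=(\Theta')^{-1/2}\cos\Theta$. Let $\Theta$ cross a multiple of $2\pi$ in $]0.4,0.45[$. Modify it inside a short interval on which $\cos\Theta\geq\frac12$, so that $\Theta'$ is very small on half of that interval. This makes $\kappa$ as large as we please.
\end{proof}

\subsection{Correction of relativistic effects}
We call a function $\omega\geq0$ \emph{flat} if $\omega(\eta)=O(\eta^l)$ as $\eta\to0$ for every $l$.

\begin{lemma}\label{corr}
Let $A$ and $W_0$ be as in Lemma \ref{quad}, and let $b>0$. There is a flat $\omega$ with the following property. For small $\eta$ and continuous $d\colon[0,1]\to\R^2$ with $|d|\leq b$, there is a smooth $W$, equal to $W_0$ for $s\notin I$, such that the time-one map of
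\begin{align}\label{mov}
y'=v_\eta(w+d)-d,\qquad w'=-\partial_yW
\end{align}
differs from $A$ on $Q$ by at most $\omega(\eta)$. Moreover, $W-W_0$ and each of its derivatives are $O(\eta)$, uniformly in $d$ and locally uniformly in $y$.
\end{lemma}
\begin{proof}
Let $y^0(s,z)$ be the position at time $s$ for the flow of Lemma \ref{quad}. We first claim that every real polynomial $H(z)$ can be written as
\begin{align}\label{span}
H(z)=\int_IP(s,y^0(s,z))\,ds,
\end{align}
where $P$ is a polynomial in $y$ whose coefficients are smooth and supported in $I$. On $I$ we have
\[
y_1^0=c_1e^{is}+\bar c_1e^{-is},\qquad y_2^0=c_2e^{i\sqrt2s}+\bar c_2e^{-i\sqrt2s},
\]
where $z\mapsto(c_1,c_2)\in\mathbb C^2$ is a real affine bijection. In $(y_1^0)^{m+m'}(y_2^0)^{n+n'}$, the monomial $c_1^m\bar c_1^{m'}c_2^n\bar c_2^{n'}$ is the only one with frequency $m-m'+\sqrt2(n-n')$. Exponentials with distinct frequencies are linearly independent on $I$, so integration against a suitable test function isolates this monomial. Taking linear combinations and real parts proves the claim. We fix a linear choice $H\mapsto P$.

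Now try $W=W_0+\sum_{m=1}^l\eta^{2m}W_m$ with $W_m$ of the same type as $P$. System \eqref{mov} is Hamiltonian. Its time-one map $\Psi_\eta$ is thus symplectic, and on bounded sets it is smooth in $(\eta^2,z)$ for small $\eta$. The Taylor coefficients of the flow with respect to $\eta^2$ are polynomials in $z$. Indeed, they solve successive linear equations whose matrix is independent of $z$ and whose sources are polynomials in the earlier coefficients.

Suppose that $W_1,\dots,W_{m-1}$ have been chosen so that
\[
A^{-1}\Psi_\eta=\id+\eta^{2m}X+O(\eta^{2m+2}).
\]
As this map is symplectic, $X$ is the Hamiltonian vector field of a polynomial $H$. By variation of constants, adding $\eta^{2m}W_m$ to $W$ adds $\int W_m(s,y^0(s,z))\,ds$ to $H$. By \eqref{span} we can thus cancel $X$. Inductively, the degrees and coefficients of all these polynomials are bounded independently of $d$.

Hence for each $l$ there is $C_l$ such that, for $\eta\leq1/C_l$,
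\[
\sup_Q|\Psi_\eta-A|\leq C_l\eta^{2l+2},\qquad\|W-W_0\|_{C^l([0,1]\times B_l)}\leq C_l\eta^2 .
\]
Let $l=l(\eta)\to\infty$ so slowly that $C_l\eta\leq1$, and put $\omega(\eta)=\eta^{2l(\eta)}$.
\end{proof}

\subsection{Cutting and stacking}
\begin{lemma}\label{step}
There are $R\geq8$ and a flat $\omega$ with the following property. For $A\in\mathcal A$, small $\delta$, and $0<\eta\leq\delta^2$, there are $V_A\in C_c^\infty(]0,1[\times B_R)$ and maps $A^s\colon Q^+\cup Q^-\to B_{R/4}\subset\R^4$, $0\leq s\leq1$, such that the following holds with constants independent of $\delta$ and $\eta$.
\begin{enumerate}[i)]
\item $\int_0^1\|\partial_yV_A(s)\|_\infty ds\leq C$ and $\|V_A\|_{C^l}\leq C_l\delta^{-l-1}$.
\item $A^0=\id$, $A^1=A$, and $A^s$ is affine and $C$-Lipschitz on $Q^+$ and on $Q^-$. The curves $s\mapsto A^sz$ satisfy $|\partial_s^lA^sz|\leq C_l\delta^{-l}$ and solve $y'=w$, $w'=0$ near $s=0$ and $s=1$.
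\item Let $z,Az\in Q_\delta$ and $\|g\|_\infty\leq\eta$. The solution $Z$ of \eqref{ode} with $V=V_A$ and $Z(0)=z$ satisfies
\[
|Z(s)-A^sz|\leq C\eta,\qquad|Z(1)-Az|\leq C\|g\|_\infty+\omega(\eta).
\]
\item For $A=\id$, the potential vanishes for $s\geq\frac23$, and iii) holds for all $z\in Q$. The $w_1$-component of $Z(1)-z$ is $\int_0^1ug_1\,ds+O(\eta\|g\|_\infty+\omega(\eta))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A$ be $\sC$ or $\sC^{-1}$. Apply Lemma \ref{quad} to the affine maps $A_\pm$ that agree with $A$ on $Q^\pm$. Let $R_0$ bound all resulting orbits that start in $Q$, and put $b=3R_0+9$. We pull the two halves apart, treat them separately, and bring them back.

Mollifying $(b\min\{s,1-s\}-\delta/8)_+$ at scale $\delta/(16b)$ gives $c\in C_c^\infty(]0,1[)$ with
\[
c\geq b\min\{s,1-s\}-\tfrac\delta4,\qquad|c'|\leq b,\qquad\int|c''|\,ds\leq4b,\qquad|c^{(l+1)}|\leq C_l\delta^{-l}.
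\]
For $z\in Q^\pm$, let $A^sz$ be the orbit from Lemma \ref{quad} plus $\pm(c(s)e_1,c'(s)e_1)$. Then ii) holds if $R$ is large. If $z,Az\in Q_\delta\cap Q^\pm$, the curve $A^sz$ satisfies
\begin{align}\label{apart}
\pm y_1\geq2\ \text{ for }s\in[\tfrac13,\tfrac23],\qquad\pm y_1\geq\delta+(b-1)\min\{s,1-s\}-\tfrac\delta4\geq\tfrac34\delta\ \text{ otherwise}.
\end{align}

Let $W_\pm$ be given by Lemma \ref{corr} for $A_\pm$ and $d=\pm c'e_1$. Choose $\chi\in C_c^\infty(B_R)$ with $\chi=1$ on $B_{R/2}$, and a smooth $\chi_0$ that is $0$ on $]-\infty,0]$ and $1$ on $[1,\infty[$. Let $|\cdot|_\delta$ be the even mollification of the absolute value at scale $\delta/2$. Define
\[
V_A(s,y)=\chi(y)\Big(-c''(s)|y_1|_\delta+\sum_\pm\chi_0(\pm y_1)W_\pm(s,y\mp c(s)e_1)\Big).
\]
Then i) is clear.

By \eqref{apart}, within distance $\delta/4$ of the curve $A^sz$ the potential equals $\mp c''y_1+W_\pm(s,y\mp ce_1)$. There, in the variables $(y\mp ce_1,w\mp c'e_1)$, system \eqref{ode} is \eqref{mov} with the additional force $g$. On bounded sets, this system differs from that of Lemma \ref{quad} by $O(\eta)$ in $C^1_z$. Since $\eta\leq\delta^2$, Gronwall's inequality keeps $Z$ in this neighborhood and gives the first estimate in iii). The second follows by comparison with the case $g=0$ and Lemma \ref{corr}.

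For the three linear maps no cut is needed. We take $V_A=\chi W$ with $d=0$, and $A^s$ is affine on all of $Q$. For iv), the difference of the solutions with and without $g$ solves a linear system with source $(0,g)$, whose matrix is within $O(\eta)$ of the one in Lemma \ref{quad}. For the latter matrix we have $(uw_1-u'y_1)'=ug_1$, and $(u,u')(1)=(1,0)$ if $A=\id$.
\end{proof}

\section{A chain of clouds}\label{casc}
\subsection{Parameters and initial data}
From now on $R$, $\chi$, $\kappa$, and $\omega$ are fixed. Put
\[
t_n=\delta_n=2^{-n},\qquad M_n=n^4,\qquad\Lambda_n=M_n/t_n,\qquad\ell_n=1/n!,\qquad\eta_n=\Lambda_n\ell_n .
\]
Since $\omega$ is flat, there is a non-decreasing sequence $\beta_n\to\infty$ with $0\leq\beta_n\leq\ln n$ and $\omega(\eta_n)\leq\ell_n^{2\beta_n}$ for large $n$. Let
\[
a_n=\prod_{j\leq n}j^{-\beta_j},\qquad\mu_n=4\pi a_n\ell_n^2,\qquad q_n=\mu_n\eta_n^2 .
\]
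Then $a_n=O(\ell_n^l)$ for every $l$, and $\omega(\eta_n)\leq a_n^2$ for large $n$. Choose $d_n\in[n^6\ell_n,2n^6\ell_n]$ and an integer $N_n$ such that
\begin{align}\label{tune}
2^{-N_n}=\frac{\kappa\,q_{n+1}\eta_{n+1}t_n^2}{4\pi d_n^2\eta_n}\asymp n^{-9}a_{n+1}\ell_n^2 .
\end{align}
It follows that $N_n/\ln n!\to\infty$ and $N_n=O(n\ln^2n)$. We put $\nu_n=2^{n-N_n}$ and often drop the index $n$. For large $n$,
\begin{align}\label{par}
\mu=2^{-N+o(n)},\quad N\leq n^2,\quad\eta\leq\delta^2,\quad M^22^{N/2}\nu\leq\eta^2,\quad M2^N\omega(\eta)\leq\eta^2 .
\end{align}
We only use indices $n\geq n_0$, where $n_0$ is large. In this section, constants do not depend on $n$, on $n_0$, or on the parameters $m$ and $\theta$ introduced below.

Fix an even function $0\leq\psi\in C_c^\infty(\frac14Q)$ with integral one. With $x_n=\sum_{j\geq n}d_je_1$, define the freely streaming clouds
\[
f_n^0(t,x,p)=a_n\psi\Big(\frac{x-x_n-(t-t_n)\widehat p}{\ell_n},\frac p{\eta_n}\Big),\qquad f^0=\sum_{n\geq n_0}f_n^0 .
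\]
Cloud $n$ has charge $q_n$, and $\|f_n^0\|_{C^l}\leq C_la_n\ell_n^{-l}$. So $f^0$ is smooth, and our data are
\begin{align}\label{data}
(\mathring f,\mathring E,\mathring B)=(f^0(0),0,0).
\end{align}

\emph{Stage $n$} is the time interval $[t_n,t_{n-1}]$. Its scaled variables are
\[
s=\Lambda(t-t_n)\in[0,M],\qquad y=(x-x_n)/\ell,\qquad w=p/\eta .
\]
Forces are measured in units of $\Lambda\eta$. In these variables, the potential $\eta^2V$ leads to \eqref{ode}, and the Coulomb field of a density $a_nh(y,w)$ is $\mu\int k(y-y')h(z')\,dz'$.

\subsection{The controls}
Stage $n$ consists of $M$ steps $A_i\in\mathcal A$. The first $2N$ are $\sC,\sJ^{-1},\dots,\sC,\sJ^{-1}$. The last $2N$ undo them, that is, $A_{M+1-i}=A_i^{-1}$ for $i\leq2N$. All other steps are the identity. The ideal motion is
\[
\Phi_s=A_i^{s-i+1}\circ A_{i-1}\circ\dots\circ A_1\qquad\text{for }s\in[i-1,i].
\]
It is defined almost everywhere on $Q$ and smooth in $s$. We write $\Phi_s^y$ for its position component. At integer times, $\Phi_i$ is $\sB^{\lambda_i}$ or $\sJ\sB^{\lambda_i}$, where
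\[
\lambda_i=\min\{\lceil i/2\rceil,\,N,\,\lceil(M-i)/2\rceil\}.
\]
In particular, $\Phi_M=\id$. The linear part $D_i$ of $\Phi_i$ is the same on all pieces, and $\|D_iD_j^{-1}\|=2^{|\lambda_i-\lambda_j|}$.

The field of a cloud is stronger than the signal that the cloud is to detect, so we compensate for it. Let $\Gamma(y)=\frac1{4\pi}\ln(|y|^2+\delta)$ and $k_\delta=\nabla\Gamma$. Then
\begin{align}\label{ker}
\|k-k_\delta\|_{L^1}\leq C\sqrt\delta,\qquad|k_\delta|\leq1/\sqrt\delta,\qquad|\nabla k_\delta|\leq C/\delta .
\end{align}
Take $\zeta_n\in C_c^\infty(]0,M[)$ equal to $1$ on $[1,M-1]$, with each derivative bounded uniformly in $n$. Put
\begin{align*}
V_n(s,y)&=\sum_{i=1}^MV_{A_i}(s-i+1,y),\\
P_n(s,y)&=\mu\zeta_n(s)\chi(y)\int\big(\Gamma(y-\Phi_s^yz')-\Gamma(y-y'-sv_\eta(w'))\big)\psi(z')\,dz',
\end{align*}
and $\phi_n(t,x)=\eta^2(V_n+P_n)(s,y)$. Note that $|\partial_yP_n|\leq C\mu/\sqrt\delta\leq\nu/2$.

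To start a finite chain at stage $m>n_0$, we hold cloud $m$ in place and then push it. Fix $0\leq\zeta_*\in C_c^\infty(]-\frac13,0[)$ with integral one. For $|\theta|\leq\frac14$ let, in the variables of stage $m$,
\[
\phi_m^\theta(t,x)=\eta_m^2\Big(\sum_{i=1}^{M_m}V_{\id}(s-i+1,y)-\theta\zeta_*(s-M_m)y_1\chi(y)\Big).
\]
The controls are
\begin{align}\label{ctrl}
U=-j_{f^0}+\partial_t\partial_x\sum_{n\geq n_0}\phi_n,\qquad U^{m,\theta}=-j_{f^0}+\partial_t\partial_x\Big(\phi_m^\theta+\sum_{n_0\leq n<m}\phi_n\Big).
\end{align}

\begin{lemma}\label{reg}
The $U^{m,\theta}$ are smooth, and $U$ is smooth away from $(t,x)=(0,0)$. For $1\leq\gamma\leq\infty$ and $0\leq\sigma<1+2/\gamma$, we have $U\in C^\infty([0,T];W^{\sigma,\gamma})$, and $U^{m,\theta}\to U$ in this space as $m\to\infty$. As $n_0\to\infty$, $U$ tends to zero in this space, and the spatial supports of all these controls shrink to the origin.
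\end{lemma}
\begin{proof}
The functions $\phi_n$ and $\phi_n^\theta$ are supported in $]t_n,t_{n-1}[\times B_{R\ell_n}(x_n)$. By Lemma \ref{step} i) and ii), their derivatives $\partial_t^i\partial_x^l$ are bounded by $2^{C_{i,l}n}\ell_n^{2-l}$. By scaling,
\[
\|\partial_t^i\partial_x\phi_n(t)\|_{W^{\sigma,\gamma}}+\|\partial_t^i\partial_x\phi_n^\theta(t)\|_{W^{\sigma,\gamma}}\leq2^{C(i,\sigma,\gamma)n}\,(n!)^{\sigma-1-2/\gamma}.
\]
This is summable. Together with the bounds on $f_n^0$, all assertions follow.
\end{proof}

\subsection{A-priori bounds}
In the rest of this section, $(f,E,B)$ is the classical solution with data \eqref{data} and control $U^{m,\theta}$. Let $\phi$ be the sum of potentials in this control. Then
\[
(E,B)=(-\partial_x\phi,0)+G,\qquad G=\F[j_f-j_{f^0}].
\]
We write $f=\sum f_n$, where $f_n$ is the transport of $f_n^0(0)$ along the characteristics, and $\varrho_n=\rho_{f_n}-\rho_{f_n^0}$.

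\begin{lemma}\label{apri}
Let $n\geq n_0$ and $0\leq t\leq t_{n-1}$.
\begin{enumerate}[i)]
\item The particles of the clouds $j\geq n$ satisfy $|x|\leq Cn^8\ell$ and $|p|\leq Cn^4\eta$. Those of the clouds $j<n$ are outside all balls $B_{R\ell_i}(x_i)$ with $i\geq n$.
\item $\|G(t)\|_\infty\leq Cn^{16}\mu\Lambda\eta$.
\item $\|G(t)-(k*(\varrho_n+\varrho_{n+1})(t),0)\|_\infty\leq n^{-6}2^{-N}\Lambda\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We argue on the maximal subinterval starting at $0$ on which $\|G\|_\infty\leq\ell^3$. Since ii) improves this bound, the subinterval is all of $[0,t_{n-1}]$.

By Lemma \ref{step} i),
\[
\int_0^{t_{n-1}}\|\partial_x\phi\|_\infty dt\leq C\sum_{i\geq n}M_i\eta_i\leq Cn^4\eta .
\]
The clouds $j\geq n$ start in $\{|x|\leq Cn^6\ell,\ |p|\leq\eta\}$, and $\eta t_n=n^4\ell$. This gives the first part of i). A particle of a cloud $j<n$ feels only $G$ until it enters one of the balls. Until then it stays within $Cj^4\ell_j$ of $x_j$. Since $|x_j-x_i|\geq j^6\ell_j$, it never enters.

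Split $G=G_<+G_\geq$ according to $j<n$ and $j\geq n$. The total force is at most $2^{Cn}\ell$. So Lemma \ref{coul} applies to $\sum_{j\geq n}f_j$ with $a=Ca_n$ and $r=\ell^{9/10}$, and gives
\[
\Big\|G_\geq-\Big(k*\sum_{j\geq n}\varrho_j,0\Big)\Big\|_\infty\leq C\ell^{3/5}\mu\Lambda\eta .
\]
Moreover, i) implies for $i\geq n$ that
\begin{align}\label{tail}
\Big\|k*\sum_{j\geq i}\varrho_j\Big\|_\infty\leq Ca_i(n^4\eta)^2n^8\ell=Cn^{16}a_i\ell^2\Lambda\eta .
\end{align}

The density $h=\sum_{j<n}f_j$ solves the Vlasov equation with the Lorentz force $K$ of $G$ alone. Hence $h-h^0$ solves the same equation with source $-K\cdot\partial_ph^0$, so that $\|(h-h^0)(t)\|_\infty\leq C\int_0^t\|G\|_\infty d\tau$. By \eqref{crude},
\[
\|G_<(t)\|_\infty\leq C\int_0^t\|G(\tau)\|_\infty d\tau .
\]
Now \eqref{tail} with $i=n$ and Gronwall's inequality prove ii). In turn, $\|G_<\|_\infty\leq C2^{-n}n^{16}\mu\Lambda\eta$. For $i=n+2$, the right-hand side of \eqref{tail} is at most $Cn^{25-\beta_{n+2}}2^{-N}\Lambda\eta$ by \eqref{tune}. Since $\mu=2^{-N+o(n)}$ and $\beta_n\to\infty$, iii) follows.
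\end{proof}

\subsection{Good particles}
Let $n_0\leq n\leq m$. We label a particle of cloud $n$ by the point $z\in\supp\psi$ at which free streaming would place it at $s=0$. Let $Z(s,z)$ be its true scaled trajectory, and $Z_i=Z(i,z)$. The map $Z(s,\cdot)$ preserves measure. Before stage $n$ the particle feels only $G$, by Lemma \ref{apri} i) with index $n+1$. Hence
\[
|Z_0-z|\leq CM^2\nu\leq C\eta^2 .
\]
The quantity that is passed along the chain is the final mean momentum
\[
\theta_n=\int Z^{w_1}(M,z)\,\psi(z)\,dz .
\]

For $n=m$, all labels are called \emph{good}. By Lemma \ref{step} iv), without the push we would have $Z_M=z+O(\eta^2)$. The push adds $\theta$ to $w_1$ and changes $y$ by at most $|\theta|/3$. As $\psi$ is even,
\begin{align}\label{seed}
Z_M\in Q,\qquad\theta_m=\theta+O(\eta_m^2).
\end{align}

For $n<m$, the trajectory solves \eqref{ode} with $V=V_n$. Here $g$ is the scaled Lorentz force of $G$ minus $\partial_yP_n$, evaluated along the trajectory. By Lemma \ref{apri} ii), $|g|\leq\nu$. We call $z$ \emph{good} if
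\[
Z_{i-1}\in Q_\delta\quad\text{and}\quad A_iZ_{i-1}\in Q_\delta\qquad\text{for }i=1,\dots,M,
\]
and \emph{bad} otherwise. If the condition holds for some $i$, Lemma \ref{step} iii) gives
\[
r_i:=Z_i-A_iZ_{i-1}=O(\nu),\qquad Z_i\in Q .
\]
So at the first failure, $Z_{i-1}$ lies in a fixed subset of $Q$ of measure $O(\delta)$. Consequently,
\begin{align}\label{bad}
\text{the bad labels have measure at most }CM\delta .
\end{align}

For good labels, apart from a null set, we define $Y_i=\Phi_i^{-1}Z_i$. We claim that
\begin{align}\label{unw}
Y_i=Y_{i-1}+D_i^{-1}r_i\quad\text{if the $w_1$-component of the right-hand side lies in }]-1,1[ .
\end{align}
Indeed, divide $Q$ into $2^\lambda$ equal slabs according to $w_1$. On each slab, $\sB^{-\lambda}$ is affine and maps the $w_1$-interval of the slab onto $]-1,1[$. Suppose that $\Phi_i=\sB^\lambda$. The affine branch belonging to $A_iZ_{i-1}=\Phi_iY_{i-1}$ sends $Z_i$ to the right-hand side of \eqref{unw}. Since $Z_i\in Q$, the stated condition places $Z_i$ in the same slab. If $\Phi_i=\sJ\sB^\lambda$, apply $\sJ^{-1}$ first.

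\subsection{Transfer from one cloud to the next}
\begin{lemma}\label{force}
Let $n_0\leq n<m$. Along good trajectories of cloud $n$, and for $N\leq s\leq M-N$,
\[
g_1(s)=\frac{2^{1-N}}{\kappa M}\Big(\theta_{n+1}\frac sM+O(n^{-2})\Big),\qquad|g(s)|\leq C\frac{2^{-N}}M .
\]
\end{lemma}
\begin{proof}
Good trajectories stay in $\{|y|<R/2\}$. By Lemma \ref{apri} iii),
\[
g=\Big(\frac{k*\varrho_n}{\Lambda\eta}-\partial_yP_n\Big)+\frac{k*\varrho_{n+1}}{\Lambda\eta}+O(n^{-6}2^{-N}).
\]
Errors of size $\mu n^8\sqrt\delta=2^{-N-n/2+o(n)}$ can be absorbed in the last term.

\emph{The field of cloud $n$ is compensated.} By \eqref{par}, $\sum_{i\leq N}|D_i^{-1}r_i|\leq CM2^{N/2}\nu\leq C\eta^2$. So \eqref{unw} applies for $i\leq N$, and $Y(z):=Y_N=z+O(\eta^2)$. Next we have
\[
Z_i-\Phi_iY=\sum_{N<j\leq i}D_iD_j^{-1}r_j=O(\eta^2)\qquad\text{for }N\leq i\leq M-N .
\]
The bound holds because $N/2\leq\lambda_i,\lambda_j\leq N$. The identity follows by induction, since the bound for $i-1$ places $\Phi_{i-1}Y$ in the same half of $Q$ as $Z_{i-1}\in Q_\delta$. Lemma \ref{step} now gives $|Z(s,z)-\Phi_sY(z)|\leq C\eta$.

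On the good labels, $Y$ is injective and measure-preserving, and $\psi(Y(z))=\psi(z)+O(\eta^2)$. By \eqref{bad}, its image therefore misses only $O(M\delta)$ of the mass of $\psi$. A change of variables and \eqref{ker} yield
\[
\int k_\delta(y-Z^y(s,z))\psi(z)\,dz-\int k_\delta(y-\Phi_s^yz)\psi(z)\,dz=O\big(M\sqrt\delta+\eta/\delta\big).
\]
The scaled spatial densities of $f_n/a_n$ and $f_n^0/a_n$ are $O(n^8)$ by Lemma \ref{apri} i). So replacing $k$ by $k_\delta$ in their fields costs $O(n^8\sqrt\delta)$. By the definition of $P_n$, the first bracket in the formula for $g$ is $O(\mu n^8\sqrt\delta)$.

\emph{Cloud $n+1$ acts as a dipole.} Let $\Delta=\eta_{n+1}t_n=2M_{n+1}\ell_{n+1}\leq Cn^3\ell$. At time $t_n$, the good particles of cloud $n+1$ satisfy $|x-x_{n+1}|\leq2\ell_{n+1}$ and $|p|\leq2\eta_{n+1}$. While they are outside $B_{R\ell}(x_n)$, they feel only $G=O(\ell^3)$, so that
\[
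x(t)=x_{n+1}+(t-t_n)p(t_n)+O(\ell_{n+1}).
\]
Thus they stay within $C\Delta$ of $x_{n+1}$ during stage $n$, and never reach that ball. The free cloud $f_{n+1}^0$ also stays within $C\Delta$ of $x_{n+1}$, and its barycenter is $x_{n+1}$.

Now move the charge of the bad particles to $x_{n+1}$. By \eqref{ker}, \eqref{bad}, and Lemma \ref{apri} i), this changes the scaled field on $\{|y|<R/2\}$ by $O(\mu n^8\sqrt\delta)$. The bad particles contribute $O(n^8\delta)$ to $\theta_{n+1}$. After this change, $\varrho_{n+1}$ has total charge zero and dipole moment
\[
q_{n+1}\Delta\,\Big(\theta_{n+1}\frac sM+O(n^{-4}),\ O(1)\Big).
\]
We evaluate its field at $x=x_{n+1}+d_ne_1+O(\ell)$. Since $-Dk(d_ne_1)=\operatorname{diag}(1,-1)/(2\pi d_n^2)$ and $(\Delta+\ell)/d_n\leq Cn^{-3}$, Taylor's formula gives the value
\[
\frac{q_{n+1}\Delta}{2\pi d_n^2}\Big(\theta_{n+1}\frac sM+O(n^{-3}),\ O(1)\Big).
\]
By \eqref{tune}, the prefactor equals $\Lambda\eta\,2^{1-N}/(\kappa M)$.
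\end{proof}

\begin{lemma}\label{trans}
For $n_0\leq n\leq m$ we have $|\theta_n-\theta|\leq C/n$.
\end{lemma}
\begin{proof}
We show that $|\theta_{n+1}|\leq\frac12$ implies $|\theta_n-\theta_{n+1}|\leq Cn^{-2}$. For large $n_0$, the lemma then follows from \eqref{seed} by downward induction.

For a good label, let $\epsilon_i$ be the $w_1$-component of $D_i^{-1}r_i$. Then $|\epsilon_i|\leq2^{\lambda_i}|r_i|$. There are three kinds of steps.
\begin{enumerate}[i)]
\item If $i\leq N$ or $i>M-N$, then $\lambda_i\leq N/2+1$. By \eqref{par}, these $|\epsilon_i|$ add up to $O(\eta^2)$.
\item For the other steps with $A_i\neq\id$, Lemmas \ref{step} and \ref{force} and \eqref{par} give $|r_i|\leq C2^{-N}/M$. Each value of $\lambda_i\leq N$ occurs at most four times among them. So these $|\epsilon_i|$ add up to $O(1/M)$.
\item If $2N<i\leq M-2N$, then $\Phi_i=\sB^N$. Lemma \ref{step} iv) and Lemma \ref{force} give
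\[
\epsilon_i=2^N\int_0^1u(s)g_1(i-1+s)\,ds+O(\eta/M)=\frac2M\Big(\theta_{n+1}\frac iM+O(n^{-2})\Big).
\]
\end{enumerate}
All partial sums of the $\epsilon_i$ are therefore bounded by $\frac12+O(n^{-2})$. The $w_1$-component of $Y_0=Z_0$ is bounded by $\frac14+O(\eta^2)$, so \eqref{unw} applies at every step. Since $N/M\leq n^{-2}$, the full sum is $\theta_{n+1}+O(n^{-2})$. As $\Phi_M=\id$, we obtain
\[
Z^{w_1}(M,z)=w_1+\theta_{n+1}+O(n^{-2}).
\]
Finally, we integrate against the even function $\psi$. The bad labels contribute $O(n^8\delta)$, by \eqref{bad} and Lemma \ref{apri} i).
\end{proof}

\section{The control-to-state operator}\label{cts}
\subsection{Above the threshold}
\begin{theorem}\label{pos}
Let the data be smooth and compactly supported with $\mathring f\geq0$. Let $U\in W^{1,1}(0,T;C_b^{1,\alpha})$, $0<\alpha<1$, vanish for $|x|\geq L$. Then \eqref{CVM} has exactly one solution, and it is Lipschitz continuous. In particular, this holds for controls in $H^2(0,T;W^{\sigma,\gamma})$ with $1\leq\gamma\leq\infty$ and $\sigma>1+2/\gamma$.
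\end{theorem}
\begin{proof}
Mollify $U$ and consider the corresponding classical solutions. By Lemma \ref{der} ii), their external fields $\F[U]+(k*\rho_b,0)$ are uniformly bounded in $W^{1,\infty}$.

The bound on the momentum support in \cite[Lems.~8--10]{W} depends on the control only through the supremum of the external field. This is explicit in the proof of Lemma 8 there. In Lemma 9, the only terms containing the control are $ED$, $BD$, and a part of $E^0$, $B^0$, and their sum is $\F[U]$. Hence the momenta are uniformly bounded.

Now apply \cite[Lems.~4, 5, 7]{W} to the internal field, with $d=0$ and with $K$ the total force. They bound the fields and give, for $D(t)=\|\partial_{t,x,p}K(t)\|_\infty$,
\begin{align*}
\ln_+\|\partial_{x,p}f(t)\|_\infty&\leq C+C\int_0^tD\,d\tau,\\
D(t)&\leq C\Big(1+\sup_{\tau\leq t}\ln_+\|\partial_{x,p}f(\tau)\|_\infty+\int_0^tD\,d\tau\Big).
\end{align*}
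By Gronwall's inequality the solutions are uniformly Lipschitz, and a subsequence converges to a Lipschitz solution $(f,E,B)$.

Let $(\bar f,\bar E,\bar B)$ be the difference between another solution and this one. Then $\bar f$ solves the Vlasov equation of the other solution with source $-(\bar E-\widehat p^\bot\bar B)\cdot\partial_pf$. Renormalization \cite{DL}, the energy estimate for the Maxwell equations, and the boundedness of the supports give
\[
\|\bar f(t)\|_{L^2}\leq C\int_0^t\|(\bar E,\bar B)\|_{L^2}d\tau,\qquad\|(\bar E,\bar B)(t)\|_{L^2}\leq C\int_0^t\|\bar f\|_{L^2}d\tau .
\]
So the difference vanishes. The last assertion is Sobolev's embedding theorem.
\end{proof}

\subsection{Below the threshold}
\begin{theorem}\label{neg}
Let $T,L>0$. There are $0\leq\mathring f\in C_c^\infty(\R^4)$ and a control $U$, vanishing for $|x|\geq L$, such that the following holds for the data $(\mathring f,0,0)$.
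\begin{enumerate}[i)]
\item $U$ is smooth away from $(t,x)=(0,0)$, and $U\in C^\infty([0,T];W^{\sigma,\gamma})$ for all $1\leq\gamma\leq\infty$ and $0\leq\sigma<1+2/\gamma$.
\item System \eqref{CVM} has solutions $(f^\theta,E^\theta,B^\theta)$, $|\theta|\leq\frac14$, whose charge densities are pairwise different on $[0,\tau]\times\R^2$ for every $\tau>0$.
\item For each $\theta$ there are smooth controls that converge to $U$ in all spaces in i) and whose classical solutions converge to $(f^\theta,E^\theta,B^\theta)$. The fields converge in $L^2$, and the densities converge weakly-* in $L^\infty$ at each time.
\end{enumerate}
Any finite number of the norms in i) and of the $C^l$-norms of $\mathring f$ can be made arbitrarily small.
\end{theorem}
\begin{proof}
Take \eqref{data} and \eqref{ctrl} with $n_0$ large. Part i) and the smallness follow from Lemma \ref{reg} and the bounds on $f_n^0$.

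We first bound the solutions belonging to $U^{m,\theta}$ on all of $[0,T]$. As long as $|p|\leq1$ on $\supp f$, estimate \eqref{crude} gives
\[
\|G(t)\|_\infty\leq C\|\mathring f\|_\infty\int_0^t\big(1+\|\partial_x\phi\|_\infty+\|G\|_\infty\big)\,d\tau .
\]
For large $n_0$, both $\|\mathring f\|_\infty$ and $\|\partial_x\phi\|_\infty$ are small. Hence $G$ is small, and $|p|\leq\frac12$ on $\supp f$ up to time $T$.

So densities, fields, and supports are bounded uniformly in $m$. By Lemma \ref{der} i) and the proof of Lemma \ref{reg}, the fields are also bounded in $H^1$. For fixed $\theta$, we choose a subsequence along which the fields converge in $L^2$. Since $\partial_tf$ is bounded in $L^\infty(0,T;W^{-1,\infty})$, we may assume that $f(t)$ converges weakly-* for every $t$, with a limit that is weakly-* continuous in $t$. This allows us to pass to the limit in \eqref{CVM}. We obtain a solution $(f^\theta,E^\theta,B^\theta)$ with control $U$, and iii) is proved.

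It remains to recover $\theta$ from the charge density. Let $\chi_n(x)=\ell_ny_1\chi(y)$ in the variables of stage $n$, and
\[
I_n(f)=\frac1{q_n\eta_n}\frac d{dt}\Big|_{t=t_{n-1}}\int\chi_n\rho_f\,dx=\frac1{q_n\eta_n}\int\nabla\chi_n\cdot j_f(t_{n-1})\,dx .
\]
We evaluate this for the control $U^{m,\theta}$ with $m\geq n$, using Lemma \ref{apri} i) and $|\nabla\chi_n|\leq C$. The clouds $j<n$ do not meet $\supp\chi_n$. The clouds $j>n$ contribute $O(n^4q_{n+1}/q_n)=O(n^{-2})$. The bad particles of cloud $n$ contribute $O(n^8\delta_n)$. Its good particles lie in $Q$, where $\nabla\chi_n=e_1$ and $\widehat p_1/\eta_n=w_1+O(\eta_n^2)$. Thus $I_n(f)=\theta_n+O(n^{-2})$, and Lemma \ref{trans} gives $|I_n(f)-\theta|\leq C/n$.

This inequality is preserved as $m\to\infty$. Therefore
\[
\theta=\lim_{n\to\infty}I_n(f^\theta),
\]
and the right-hand side depends only on the restriction of $\rho_{f^\theta}$ to $[0,\tau]\times\R^2$. This proves ii).
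\end{proof}

\begin{remark}
Consider the data of Theorem \ref{neg} and let $\sigma<1+2/\gamma$. By ii) and iii), the map from smooth controls to charge densities has no extension that is continuous at $U$ with respect to the norm of $H^2(0,T;W^{\sigma,\gamma})$, even if it is only regarded as taking values in distributions. So the Lipschitz continuity and the differentiability of the control-to-state operator \cite[Lem.~15, Thm.~17]{W} cannot be carried over to these spaces. We make no claim for $\sigma=1+2/\gamma$, for divergence-free currents, or for currents generated by finitely many fixed coils.
\end{remark}

\end{document}
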